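\documentclass[10pt,a4paper]{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\real}{\mathbb{R}}
\newcommand{\lie}{\mathcal{L}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\Rset}{\mathcal{R}}
\newcommand{\Int}{\mathrm{Int}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{On the rigidity of incrementally stable safety filters\\ and projected dynamical systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A known rule for designing safety filters based on Control Barrier Functions (CBFs) asks for a convex safe set, a nominal loop that contracts in a quadratic norm, and a filter cost given by the same norm. We prove that this rule is necessary for incremental stability under inputs of arbitrary amplitude. The setting is a smooth, compact, connected safe set in dimension $n\geq3$, smooth dynamics, and a fixed, possibly state-dependent, cost matrix. For $\dot x=f(x)+u$, if even the nonstrict form of the rule fails (with the cost judged only by the correction it produces on the boundary), then periodic inputs of one common amplitude bound produce unstable periodic responses for every barrier gain, and for the limiting Projected Dynamical System (PDS). For all fully actuated control-affine systems, we characterize incremental stability at a given rate, for the PDS and for high-gain filters, by the existence of a Riemannian contraction metric that is invariant under the inputs, makes the boundary convex, and matches the cost. Given such a metric, the gain needed for inputs of large amplitude $W$ has exact order $W^2$. Finally, underactuated PDSs with a constant-rank input matrix and a strict barrier are never incrementally exponentially stable uniformly in the input.
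\end{abstract}

\section{Introduction}
A CBF-based safety filter replaces a nominal input by the nearest one that satisfies a barrier inequality \cite{ames}. The designer chooses a cost matrix $P$, which defines ``nearest'', and a gain $a$. Delimpaltadakis and Heemels \cite{DH} showed that for large $a$ the filtered system is a small perturbation of a PDS \cite{NZ,HBD}. They combined this with a theorem of Heemels, Camlibel and Heertjes \cite{HCH} to propose a design rule for $\dot x=f(x)+u$: if the safe set is convex and the nominal loop contracts in a quadratic norm $\|\cdot\|_G$, take $P=G$ and $a$ large. They left open the extension to nonconvex sets, state-dependent cost matrices and control-affine dynamics.

The property behind this rule is \emph{incremental stability}: solutions driven by the same input forget their initial conditions \cite{angeli}. It is what a filtered loop needs in order to have a well-defined steady-state response to a reference, an operator's command or a measured disturbance. Many systems have it without contracting in any quadratic norm \cite{RBS}, and a state-dependent cost can point the correction in any inward direction. One would therefore expect the rule of \cite{DH} to be one design among many. We show that, if all inputs are to be handled, it is the only one.

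\subsection*{Contributions}
Throughout, the data are smooth, the safe set is compact and connected with smooth boundary, and the cost matrix $P(x)$ is fixed before the gain and the input are chosen.

Our main result, Theorem~\ref{thm:main}, concerns fully actuated control-affine systems in dimension $n\geq3$. It gives a necessary and sufficient condition for the PDS, or equivalently for high-gain CBF filters, to be incrementally stable at a given rate under each periodic input. No Lyapunov function is postulated, and the overshoot may depend on the input. The conclusion is nevertheless that there is a single \emph{Riemannian} metric in which the input vector fields are isometries, the nominal loop contracts, the boundary is convex, and the filter projects orthogonally.

For $\dot x=f(x)+u$ this metric is constant, so the rule of \cite{DH} is necessary. In this case we obtain a dichotomy that covers every gain (Theorem~\ref{thm:dichotomy}): either the nonstrict form of the rule holds, or bounded periodic inputs create unstable periodic responses for all $a\in(0,\infty]$. These two theorems are false for $n=2$.

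We then determine what the continuity of a CBF filter costs. For $n\geq2$, when the metric exists, the PDS tolerates all inputs, whereas the filter tolerates amplitudes of order $\sqrt a$ and no more (Theorem~\ref{thm:gain}). Lastly, for strict barriers and constant-rank input matrices, full actuation is necessary for exponential estimates that are uniform in the input (Theorem~\ref{thm:under}).

\subsection*{Related work}
The earlier incremental stability results known to us are sufficient conditions. They treat PDSs on convex sets \cite{HCH}, projected passive systems on convex sets \cite{SFW}, and CBF dynamics on polyhedra \cite{AC}. Examples in \cite{HCH,DH} show that particular mismatched constant matrices can fail. Convergence of CBF trajectories to PDS trajectories is proved, for constant $P$, in \cite{DCH}. Equilibria and stability of filters without inputs are studied in \cite{MCDC,MMA}, and state-dependent costs are proposed in \cite{LX}. We know of no previous converse theorem for this problem, nor of a lower bound on the gain that contraction requires on a curved set.

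Several ingredients are borrowed. Invariance of the metric under the input fields is the strong control contraction metric condition of Manchester and Slotine \cite{MS}. Dupuis and Ishii \cite{DI} use norms that make oblique projections nonexpansive as a sufficient condition on polyhedra. The role of projections and curvature in the derivative of a reflected flow is familiar from reflected diffusions \cite{burdzy}, where convexity is also linked to gradient estimates in a \emph{prescribed} metric \cite{wang}. We use the Rota--Strang norm \cite{RS} and a classical trace argument for matrix semigroups \cite{RR}. Finally, it is classical that nonexpansive projections force a norm to be Euclidean \cite{kakutani,dFK}. Our task is to produce such a norm from the stability of periodic responses alone.

\section{Notation and Preliminaries}
Smooth means $C^\infty$. We write $\mathbb S^n_+$ for the symmetric positive-definite matrices, $\|x\|_G^2=x^\top Gx$, $DX$ for a Jacobian, and $\rho(M)$ for the spectral radius. The notation $x\parallel y$ means that the two vectors are linearly dependent. For a vector field $X$, a function $h$ and a symmetric matrix function $G$, let
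\[
\lie_Xh=\nabla h^\top X,\qquad \lie_XG=DX^\top G+G\,DX+\partial_XG ,
\]
where $\partial_X$ is the directional derivative. An \emph{input} is a bounded piecewise continuous function $w$ of time, and its \emph{amplitude} is $\sup_t\|w(t)\|$. Besides standard differential topology, we use the following result.

\begin{theorem}[Blaschke--Kakutani; see \cite{kakutani} and {\cite[Section 12.3]{gruber}}]\label{thm:BK}
Let $N$ be a norm on $\real^n$, $n\geq3$. If every linear hyperplane is the range of a linear projection $\Pi$ with $N(\Pi\delta)\leq N(\delta)$ for all $\delta$, then $N=\|\cdot\|_G$ for some $G\in\mathbb S^n_+$.
\end{theorem}

\section{Safety Filters and Projected Dynamical Systems with Inputs}
Let $\Sset=\{x\in\real^n\mid h(x)\geq0\}$, $n\geq2$, and consider
\[
\dot x=v:=f(x)+g(x)w(t).
\]
The nominal feedback is included in $f$, and $w$ is an exogenous input. The columns of $g$ are denoted by $g_i$.

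\begin{assumption}\label{as:set}
The maps $f$, $g$, $h$ and the positive-definite cost matrix $P(x)$ are smooth. The set $\Sset$ is nonempty, compact and connected, and $\nabla h\neq0$ wherever $h=0$.
\end{assumption}
\begin{assumption}\label{as:full}
The matrix $g(x)$ is square and invertible for all $x\in\Sset$.
\end{assumption}

For $a\in(0,\infty)$, the filtered system $\Sigma_a$ is $\dot x=f(x)+g(x)u$ with
\[
u=\argmin_{\mu}\ \|\mu-w\|^2_{P(x)}\quad\text{s.t.}\quad \lie_{f+g\mu}h(x)+ah(x)\geq0 .
\]
Put $b=g^\top\nabla h$ and, where $b\neq0$,
\[
\nu=\frac{gP^{-1}b}{b^\top P^{-1}b},\qquad \Pi=I-\nu\nabla h^\top .
\]
Then $\nabla h^\top\nu=1$. At $y\in\partial\Sset$, the matrix $\Pi(y)$ projects along $\nu(y)$ onto the tangent plane $T_y=\nabla h(y)^\perp$. Solving the quadratic program gives
\begin{equation}\label{eq:cbf}
\Sigma_a:\qquad \dot x=v+\lambda\nu(x),\qquad \lambda=\max(0,-\nabla h^\top v-ah),
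\end{equation}
where $\lambda\nu$ is read as $0$ when $\lambda=0$. This equation is Lipschitz in $x$ on $\Sset$ and leaves $\Sset$ forward invariant. The corresponding PDS, in complementarity form, is
\begin{equation}\label{eq:pds}
\Sigma_\infty:\qquad \dot x=v+\lambda\nu(x),\qquad \lambda\geq0,\quad h(x)\geq0,\quad \lambda h(x)=0 .
\end{equation}
It has unique absolutely continuous solutions (Lemma~\ref{lem:wp}). Only solutions in $\Sset$ are considered.

We say that $\Sigma_a$ is \emph{incrementally stable with rate $c$ under $w$} if there is a constant $C$, which may depend on $a$ and $w$, such that any two solutions with input $w$ satisfy
\begin{equation}\label{eq:inc}
\|x(t)-y(t)\|\leq Ce^{-ct}\|x(0)-y(0)\|,\qquad t\geq0 .
\end{equation}

\begin{definition}\label{def:matched}
A smooth map $G:\Sset\to\mathbb S^n_+$ is a \emph{matched metric with rate $c\geq0$} if:
\begin{enumerate}
\item[(M1)] $\lie_{g_i}G=0$ for all $i$, and $\lie_fG\preceq-2cG$, on $\Sset$;
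\item[(M2)] $G\nu\parallel\nabla h$ on $\partial\Sset$;
\item[(M3)] $\delta^\top\lie_\nu G(y)\,\delta\leq0$ for all $y\in\partial\Sset$ and $\delta\in T_y$.
\end{enumerate}
\end{definition}
Condition (M2) says that on $\partial\Sset$ the cost $P$ produces the same correction as the cost $g^\top Gg$. Then $\nu$ is an inward $G$-normal, and (M3) says that the second fundamental form of $\partial\Sset$ is nonnegative, i.e., that the boundary is convex in the metric $G$.

\subsection{Main result}
\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:set} and \ref{as:full} hold, and let $n\geq3$ and $c>0$. The following are equivalent.
\begin{enumerate}
\item[(i)] The PDS $\Sigma_\infty$ is incrementally stable with rate $c$ under each periodic input.
\item[(ii)] For every $W>0$ and $c'\in(0,c)$, there are arbitrarily large finite $a$ such that $\Sigma_a$ is incrementally stable with rate $c'$ under each periodic input of amplitude at most $W$.
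\item[(iii)] There is a matched metric with rate $c$.
\item[(iv)] There is $C>0$ such that, for all $W\geq1$, all $a\in[CW,\infty]$ and all inputs of amplitude at most $W$, any two solutions of $\Sigma_a$ satisfy
\[
\|x(t)-y(t)\|\leq C\exp\Big(-\Big(c-\frac{CW^2}{a}\Big)t\Big)\|x(0)-y(0)\|,\qquad t\geq0 .
\]
\end{enumerate}
The implication (iii)$\Rightarrow$(iv) also holds for $n=2$ and for $c=0$.
\end{theorem}
\begin{proof} See Appendix. \end{proof}

The main part is the necessity of (iii), and its mechanism is as follows. A suitable input steers the state to any boundary point $y$ and back, and the contact multiplies the derivative of the flow by $\Pi(y)$. Such excursions can be concatenated, so their derivatives form a semigroup. Stability of periodic responses bounds its spectral radii, and irreducibility then bounds the semigroup itself. This yields a norm in which all the projections are nonexpansive. Since the tangent planes of $\partial\Sset$ take every direction, Theorem~\ref{thm:BK} makes the norm quadratic.

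\section{Preserving Incremental Stability in CBF-based Control}
An \emph{unstable response} of $\Sigma_a$ consists of a $T$-periodic input and a point $x\in\Int(\Sset)$ such that the time-$T$ flow map $\varphi$ fixes $x$, is $C^1$ near $x$, and has $\rho(D\varphi(x))>1$. The periodic solution through $x$ is then Lyapunov unstable, and \eqref{eq:inc} fails even for $c=0$. The amplitude of the response is that of its input.

\subsection{Necessity of the design rule}
We first specialize to $g=I$, the case considered in \cite{DH}.

\begin{proposition}\label{prop:flat}
Let Assumption \ref{as:set} hold and $g=I$. Then $G$ is a matched metric with rate $c$ if and only if $G$ is constant and
\begin{equation}\label{eq:rule}
\begin{gathered}
\Sset\text{ is convex},\qquad P^{-1}\nabla h\parallel G^{-1}\nabla h\ \text{ on }\partial\Sset,\\
(x-y)^\top G\big(f(x)-f(y)\big)\leq-c\|x-y\|_G^2\quad\text{for all }x,y\in\Sset .
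\end{gathered}
\end{equation}
If $P$ is constant, the second condition means that $P$ is a multiple of $G$.
\end{proposition}
\begin{proof}
The equations $\lie_{g_i}G=0$ say that $G$ is constant, and (M2) is the second condition in \eqref{eq:rule}. Given these, $G\nu=\kappa\nabla h$ on $\partial\Sset$ with $\kappa>0$, so $\delta^\top\lie_\nu G\,\delta=2\kappa\,\delta^\top\nabla^2h\,\delta$ for tangent $\delta$. Nonpositivity of this form characterizes convexity of a connected domain with smooth boundary \cite[Section 2.1]{hormander}. On a convex set, $\lie_fG\preceq-2cG$ is equivalent to the last inequality. Finally, every nonzero vector is a multiple of $\nabla h(y)$ for some $y\in\partial\Sset$. Hence, if $P$ is constant, all of them are eigenvectors of $GP^{-1}$.
\end{proof}

Thus, for $n\geq3$, Theorem~\ref{thm:main} is a converse to the result of \cite{HCH}. When \eqref{eq:rule} fails even for $c=0$, no choice of the gain, large or small, repairs the filter.

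\begin{theorem}\label{thm:dichotomy}
Let Assumption \ref{as:set} hold, $g=I$ and $n\geq3$. Exactly one of the following is true.
\begin{enumerate}
\item[(a)] Some $G\in\mathbb S^n_+$ satisfies \eqref{eq:rule} with $c=0$.
\item[(b)] There is $W<\infty$ such that, for every $a\in(0,\infty]$, the system $\Sigma_a$ has an unstable response of amplitude at most $W$.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix. \end{proof}

In particular, (b) holds for every nonconvex $\Sset$, whatever $f$ and $P(x)$ are. The geometric restrictions persist when the PDS is connected to further dynamics, as in the projection-based controllers of \cite{DCH}.

\begin{corollary}\label{cor:dyn}
Let Assumption \ref{as:set} hold, $g=I$ and $n\geq3$. Replace $f(x)$ in \eqref{eq:pds} by $f_1(\zeta,x)$, where $\dot\zeta=f_2(\zeta,x)$, $\zeta(0)$ is fixed, and $f_1,f_2$ are smooth. Suppose that there is $C$ such that, for every input, the $\Sset$-components of any two solutions satisfy $\|x(t)-y(t)\|\leq C\|x(0)-y(0)\|$ while both exist. Then $\Sset$ is convex, and $P^{-1}\nabla h\parallel G^{-1}\nabla h$ on $\partial\Sset$ for a constant $G\in\mathbb S^n_+$.
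\end{corollary}
\begin{proof}
Given $w$ and $T$, apply the input $kw(kt)$ on $[0,T/k]$. For large $k$, the state $\zeta$ stays bounded there, and solutions exist as in Lemma~\ref{lem:wp}. The function $t\mapsto x(t/k)$ solves \eqref{eq:pds} with $f=0$ and input $w+O(1/k)$. By Lemma~\ref{lem:wp}, the PDS with $f=0$ inherits the bound $C$. It therefore has no unstable response, and alternative (a) of Theorem~\ref{thm:dichotomy} holds for $f=0$.
\end{proof}

\subsection{How large the gain must be}
Theorem~\ref{thm:main}(iv) guarantees contraction once $a$ exceeds a constant times $W^2$. This order cannot be improved for any system to which the guarantee applies.

\begin{theorem}\label{thm:gain}
Let Assumptions \ref{as:set} and \ref{as:full} hold, let $n\geq2$, and suppose that there is a matched metric with rate $c>0$. Then there are $C_1,C_2>0$ such that:
\begin{enumerate}
\item for all sufficiently large $a$, the system $\Sigma_a$ is incrementally stable with rate $c/2$ under every input of amplitude at most $C_1\sqrt a$;
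\item for every finite $a>0$, it has an unstable response of amplitude at most $C_2(1+\sqrt a)$.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix. \end{proof}

\begin{remark}
This limitation belongs to the filter \eqref{eq:cbf}, and not to every continuous implementation of the PDS. Let $g=I$, let \eqref{eq:rule} hold, and let $f$ be $\ell$-Lipschitz in $\|\cdot\|_G$. The globally projected dynamics $\dot x=a\big(\mathrm{proj}^G_{\Sset}(x+v/a)-x\big)$ of \cite{friesz} contract at rate $c-\ell^2/(2a)$ for all inputs, because the nearest-point map $\mathrm{proj}^G_\Sset$ is nonexpansive. They require a projection onto $\Sset$ in place of one linear constraint.
\end{remark}

\subsection{Underactuated systems}
Equations \eqref{eq:cbf} and \eqref{eq:pds} remain meaningful without Assumption~\ref{as:full}, provided that the barrier is \emph{strict}: $\lie_fh>0$ at all boundary points where $b=0$. For bounded inputs and large $a$, the constraint is then inactive near the zeros of $b$ in $\Sset$.

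\begin{theorem}\label{thm:under}
Let Assumption \ref{as:set} hold, let $g(x)\in\real^{n\times m}$ have rank $m$ on $\Sset$, with $1\leq m<n$, and let the barrier be strict. Then there are no constants $C,c>0$ such that $\Sigma_\infty$ satisfies \eqref{eq:inc} for all constant inputs.
\end{theorem}
\begin{proof} See Appendix. \end{proof}

Unlike Theorem~\ref{thm:main}, this statement concerns an overshoot $C$ that is independent of the input.

\subsection{Examples}
In all three examples, $g=I$.

\paragraph{A contracting loop that no cost matrix can protect.}
Let $\Sset$ be the unit ball of $\real^3$. Take smooth $1$-Lipschitz functions $\phi_1,\phi_2$ such that $(\phi_1',\phi_2')$ takes all four values $(\pm1,\pm1)$ on $[-\frac12,\frac12]$. Put
\[
f_i(x)=-x_i+0.45\big(\phi_i(x_1+x_2)+\phi_i(x_1-x_2)\big)\quad(i=1,2),\qquad f_3(x)=-x_3 .
\]
The nominal system contracts at rate $0.1$ in the maximum norm, for every input. Its Jacobians on $\Sset$ include the matrices $J=-I+0.9\,s\,e_j^\top$, where $s=(\pm1,\pm1,0)$, $j\in\{1,2\}$ and $e_j$ is a coordinate vector. This family is invariant under conjugation by signed permutations of the first two coordinates. If some $G$ satisfied $J^\top G+GJ\preceq0$ for all its members, averaging would give a block-diagonal one that is scalar on those two coordinates. But $\delta^\top J\delta=0.4>0$ for $\delta=(2,1,0)$, $s=(1,1,0)$, $j=1$. Hence alternative (b) of Theorem~\ref{thm:dichotomy} holds for every $P(x)$.

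\paragraph{The plane is exceptional.}
Let $n=2$, $h=1-\|x\|^2$ and $f=-x$. Write $k=(x_1^3,x_2^3)$ and $x^\perp=(-x_2,x_1)$, and take $P^{-1}=kk^\top+x^\perp(x^\perp)^\top+h^2I$. Then $\nu\parallel k$ on $\partial\Sset$. For $V(z)=z_1^4+z_2^4$ we have $\nabla V(x^\perp)^\top k=0$. If $x\in\partial\Sset$ and $y\in\Sset$, then $x-y=s_1x^\perp+s_2\nu(x)$ with $s_2=\nabla h(x)^\top(x-y)\leq0$. The convex function $s\mapsto V(s_1x^\perp+s\nu(x))$ is stationary at $0$, so $\nabla V(x-y)^\top\nu(x)\leq0$. Consequently $\frac{d}{dt}V(x-y)\leq-4V(x-y)$ along $\Sigma_\infty$, and statement (i) of Theorem~\ref{thm:main} holds with $c=1$. There is no matched metric: testing $Gk\parallel x$ on the axes and the diagonal makes $G$ scalar, while $k\nparallel x$ at other points.

\paragraph{The example of \cite{DH}.}
The planar example in \cite{DH} has linear dynamics, an elliptical safe set and $P=G$. Without inputs, stabilization was observed there regardless of the gain. The example satisfies \eqref{eq:rule} with $c>0$, so Theorem~\ref{thm:gain} applies: its PDS contracts under all inputs, yet its CBF filter has an unstable response at every finite gain.

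\section{Conclusion and Future Work}
For fully actuated systems on smooth, compact, connected safe sets in dimension at least three, a matched metric is exactly what PDSs and high-gain CBF filters need in order to be incrementally stable, at a given rate, under inputs of arbitrary amplitude. The necessity results use the freedom to choose the input. They do not exclude stabilization of an equilibrium on a nonconvex set, or incremental stability for one prescribed input bound. Safe sets with corners, cost matrices that depend on the input bound, and underactuated systems with input-dependent overshoot remain to be studied.

\section*{Appendix: Technical Lemmas and Proofs}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}
Assumption~\ref{as:set} is in force throughout. So is Assumption~\ref{as:full}, except in the proof of Theorem~\ref{thm:under}. Lemmas \ref{lem:wp} and \ref{lem:top} also hold under the hypotheses of that theorem. The constant $C$ may change from line to line.

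\subsection*{Well-posedness and topology}
\begin{lemma}\label{lem:wp}
For each input and initial state, $\Sigma_\infty$ has a unique solution. On bounded time intervals it is the uniform limit of the solutions of $\Sigma_a$ as $a\to\infty$, and it depends continuously on the initial state and on the input, in the supremum norm.
\end{lemma}
\begin{proof}
The argument is standard (cf.\ \cite{HBD,DCH}). Fix an amplitude bound $W$, and let $Z$ be the set of $y\in\partial\Sset$ at which $\nabla h^\top(f+gw)\leq0$ for some $\|w\|\leq W$. It is compact, and $b\neq0$ on it.

The multipliers in \eqref{eq:cbf} are bounded uniformly in $a$ and vanish unless $h\leq C/a$. For large $a$ they vanish outside a small neighbourhood of $Z$, on which $\nu$ is smooth. Along a subsequence, the solutions therefore converge uniformly and the multipliers converge weak-$*$. The limit satisfies \eqref{eq:pds}.

For any solution of \eqref{eq:pds}, $\lambda=-\nabla h^\top v$ at almost all times with $h(x)=0$. Thus $\lambda$ is bounded and vanishes when $x\notin Z$. Choose a smooth $H:\Sset\to\mathbb S^n_+$ that equals $\nabla h\nabla h^\top+\Pi^\top\Pi$ near $Z$, so that $H\nu=\nabla h$ there. For $x\in\partial\Sset$ and $y\in\Sset$, Taylor's formula gives $\nabla h(x)^\top(x-y)\leq C\|x-y\|^2$. Using also $\|H(x)-H(y)\|\leq C\|x-y\|$, two solutions with inputs $w,\tilde w$ satisfy
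\[
\tfrac{d}{dt}\|x-y\|^2_{H(x)}\leq C\|x-y\|^2+C\|w-\tilde w\|^2 .
\]
Gronwall's inequality gives uniqueness and continuous dependence, and uniqueness gives convergence of the whole family.
\end{proof}

\begin{lemma}\label{lem:top}
If some $\Sigma_a$, $a\in(0,\infty]$, is incrementally stable with a positive rate under $w=0$, then $\Sset$ is contractible. If $\Sset$ is contractible, then $\partial\Sset$ is connected, and every continuous $\xi:\Sset\to\real^n\setminus\{0\}$ is a positive multiple of $\nabla h$ at some point of $\partial\Sset$.
\end{lemma}
\begin{proof}
The flow is a homotopy from the identity to maps whose images have arbitrarily small diameter. A sufficiently small subset of $\Sset$ lies in a contractible chart, which proves the first claim.

If $\Sset$ is contractible, Lefschetz duality gives $H_1(\Sset,\partial\Sset)\cong H^{n-1}(\Sset)=0$, so $\partial\Sset$ is connected. If $\xi$ were nowhere on $\partial\Sset$ a positive multiple of $\nabla h$, the linear homotopy from $\xi$ to $-\nabla h$ would have no zero there. We could then modify $\xi$ in a collar to obtain a nowhere-zero field that points outward. This contradicts the Poincar\'e--Hopf theorem, as $\Sset$ has Euler characteristic $1$.
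\end{proof}

\subsection*{Sufficiency}
\begin{lemma}\label{lem:suff}
For $n\geq2$ and $c\geq0$, statement (iii) of Theorem \ref{thm:main} implies statement (iv).
\end{lemma}
\begin{proof}
Constants here do not depend on $a$, $W$ or the input. Fix a collar $\{0\leq h\leq r_0\}$ on which $\nabla h\neq0$. Following $-\nu$ shows that each of its points is within $Ch$ of $\partial\Sset$. On the collar, $\kappa:=\nu^\top G\nu\geq\kappa_0>0$. For $\|\delta\|=1$ and $p=\nabla h^\top\delta$, conditions (M2) and (M3) give
\begin{equation}\label{eq:collar}
\delta^\top G\nu=\kappa p+O(h),\qquad \delta^\top\lie_\nu G\,\delta\leq C(|p|+h).
\end{equation}

Let $0<\varepsilon\leq1$, and let $\psi$ be smooth and convex with $\psi(q)=\max(0,q)$ for $|q|\geq\varepsilon$. Consider
\[
F=v+\psi(q)\nu,\qquad q=-\nabla h^\top v-ah .
\]
Since $\psi(q)\geq q$, we have $\nabla h^\top F\geq-ah$, so $\Sset$ is forward invariant. Where $q>-\varepsilon$, we have $ah\leq CW$. These points lie in the collar if $a\geq C'W$, for a suitable $C'$. At these points, $\nabla q^\top\delta=-ap+O(W)$, and convexity gives $\psi(q)\leq\psi(0)+q\psi'(q)\leq\varepsilon+CW\psi'(q)$. By (M1), $\lie_vG=\lie_fG$. Therefore, by \eqref{eq:collar},
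\begin{align*}
\delta^\top(\lie_FG+2cG)\delta
&\leq\psi(q)\,\delta^\top\lie_\nu G\,\delta+2\psi'(q)(\delta^\top G\nu)(\nabla q^\top\delta)\\
&\leq C\varepsilon+\psi'(q)\big[-2\kappa_0ap^2+C(W+ah)|p|+CWh\big]\\
&\leq C(\varepsilon+W^2/a).
\end{align*}
The last step uses $ah\leq CW$ and $0\leq\psi'\leq1$, and maximizes over $p$. Where $q\leq-\varepsilon$, the left-hand side is nonpositive.

Hence the flow of $F$ multiplies the $G$-length of any curve in $\Sset$ by at most $\exp\big((-c+C\varepsilon+CW^2/a)t\big)$. On a compact connected domain with smooth boundary, the induced length distance is equivalent to the Euclidean distance. Letting $\varepsilon\to0$ proves the claim for finite $a$, and Lemma~\ref{lem:wp} extends it to $a=\infty$.
\end{proof}

\subsection*{Derivatives of the flow}
Define
\[
\Gamma(x,d)=\sum_i\big(g(x)^{-1}d\big)_iDg_i(x),\qquad A(x)=Df(x)-\Gamma(x,f(x)).
\]
For fixed $w$, the Jacobian of $v$ is $A+\Gamma(\cdot,v)$. The \emph{transport} $\tau_\gamma$ along a piecewise smooth path $\gamma$ in $\Sset$ is the solution operator of $\dot\delta=\Gamma(\gamma,\dot\gamma)\delta$. It does not depend on the parametrization, and reversing the path inverts it. If $g=I$, all transports equal $I$.

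Given a path $\gamma$ and a multiplier $\lambda(t)$, apply the input
\begin{equation}\label{eq:input}
w=g(\gamma)^{-1}\big(\dot\gamma-\lambda\nu(\gamma)-f(\gamma)\big).
\end{equation}
Write $r=h(\gamma)$. For finite $a$, call a closed time interval \emph{free} if $\lambda=0$ and $\dot r+ar>0$ on it, and \emph{active} if $\lambda>0$ and $\dot r+ar=0$ on it, with one-sided values at the endpoints. Suppose that $\gamma$ lies in $\Int(\Sset)$ and consists of finitely many such pieces. Then it solves $\Sigma_a$, nearby solutions are free and active on the same intervals, and the flow map is smooth near $\gamma(0)$. Differentiating \eqref{eq:cbf} gives
\begin{align}
\dot\delta&=\big[A+\Gamma(\gamma,\dot\gamma)\big]\delta&&\text{(free)},\label{eq:free}\\
\dot\delta&=\big[\Pi\big(A+\Gamma(\gamma,v)\big)+\lambda D\nu-\nu v^\top\nabla^2h-a\nu\nabla h^\top\big]\delta&&\text{(active)},\label{eq:active}
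\end{align}
where $v=\dot\gamma-\lambda\nu$.

For $a=\infty$, equation \eqref{eq:free} holds in the interior. Suppose that a solution reaches $y\in\partial\Sset$ from the interior with $\nabla h^\top v<0$, at a time near which the input is continuous. By the implicit function theorem, the hitting time is a $C^1$ function of the initial state. Nearby solutions then slide along $\partial\Sset$ with the vector field $\Pi v$. So the flow map to a slightly later time is $C^1$, and at the hitting time $\delta$ is multiplied by
\begin{equation}\label{eq:salt}
I+\frac{(\Pi v-v)\nabla h^\top}{\nabla h^\top v}=\Pi(y).
\end{equation}
While the solution slides with $\lambda>0$, the vector $\delta$ is tangent to $\partial\Sset$ and obeys \eqref{eq:active} without its last term.

Now fix $c\geq0$. For $x,y\in\Sset$, let $\Rset(x,y)$ be the set of matrices $M$ with the following property.
\begin{quote}
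For every $\varepsilon>0$ there are $x',y'\in\Int(\Sset)$, within $\varepsilon$ of $x,y$, and finite $W,a_0$, such that for every $a\in[a_0,\infty]$ there are $T\in(0,W]$ and an input of amplitude at most $W$ for which the time-$T$ flow map $\varphi$ of $\Sigma_a$ is $C^1$ near $x'$, with $\varphi(x')=y'$ and $\|e^{cT}D\varphi(x')-M\|<\varepsilon$.
\end{quote}
By definition, the set of triples $(x,y,M)$ with $M\in\Rset(x,y)$ is closed.

\begin{lemma}\label{lem:moves}
\begin{enumerate}
\item $\Rset(y,z)\Rset(x,y)\subseteq\Rset(x,z)$. If $x=y$, one may require $x'=y'$ in the definition.
\item $\tau_\gamma\in\Rset(x,y)$ for every path $\gamma$ from $x$ to $y$, and $e^{t(A(x)+cI)}\in\Rset(x,x)$ for $t\geq0$.
\item For $y\in\partial\Sset$ and $s\geq0$, we have $e^{sK(y)}\Pi(y)\in\Rset(y,y)$, where $K=\Pi\big(D\nu-\Gamma(\cdot,\nu)\big)\Pi$.
\end{enumerate}
\end{lemma}
\begin{proof}
A fixed parametrized path in $\Int(\Sset)$ is free for all large $a$. By \eqref{eq:free}, running through it quickly gives a derivative close to $\tau_\gamma$, and resting at $x$ gives $e^{tA(x)}$. Paths that meet $\partial\Sset$ are limits of interior ones. This proves item 2.

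Two interior points close to the same point of $\Sset$ are joined by a short path in $\Int(\Sset)$. Running through it in a short time contributes a factor close to $I$. Inserting such paths proves item 1.

For item 3, closedness lets us assume $s>0$. Fix $\lambda\geq1$ and a small $\eta>0$. Let $z(r)$ be the integral curve of $\nu$ with $z(0)=y$, so that $h(z(r))=r$. Take $x'=y'=z(\eta)$. For finite $a>\max(1,2\lambda/\eta)$, follow $z(r(t))$ in three stages:
\begin{itemize}
\item decrease $r$ from $\eta$ to $2\lambda/a$ at speed $\lambda$, which is free since $\dot r+ar\geq\lambda$;
\item let $\dot r=-ar$ for a time $s/\lambda$, actively, with multiplier $\lambda$;
\item increase $r$ back to $\eta$ at speed $\lambda$, which is free.
\end{itemize}
Since $|\dot r|\leq2\lambda$, the input \eqref{eq:input} is bounded independently of $a$. The first and third stages have duration and length $O(\eta)$, so they contribute factors $I+O(\eta)$.

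Measure time from the start of the second stage. There $r=(2\lambda/a)e^{-at}$ and $v=-\lambda(1+2e^{-at})\nu$. With all matrices now evaluated at $y$, and $Q=I-\Pi$, equation \eqref{eq:active} becomes
\[
\dot\delta=\big[B-aQ+O(e^{-at})\big]\delta,\qquad
B=\Pi\big(A-\lambda\Gamma(y,\nu)\big)+\lambda D\nu+\lambda\nu\nu^\top\nabla^2h .
\]
The implied constant depends on $\lambda$ but not on $a$. Since $e^{-atQ}=\Pi+e^{-at}Q$ is bounded, variation of constants and Gronwall's inequality bound $\delta$ on $[0,s/\lambda]$ uniformly in $a$, for $\|\delta(0)\|\leq1$. It follows that $Q\delta=O(e^{-at}+1/a)$, and then that
\[
\tfrac{d}{dt}\Pi\delta=\Pi B\Pi\,\delta+O(e^{-at}+1/a).
\]
As $\Pi\nu=0$, we have $\Pi B\Pi=\Pi A\Pi+\lambda K$. The second stage therefore contributes
\begin{equation}\label{eq:stage}
\exp\big(sK+\tfrac s\lambda\Pi A\Pi\big)\Pi+O(1/a).
\end{equation}

For $a=\infty$, use the same stages with $r=0$ in the second. The input is continuous at the hitting time, where $v=-\lambda\nu$, so \eqref{eq:salt} contributes $\Pi$. Sliding is then governed by $B$ on $T_y$, where it equals $\Pi B\Pi$. At the start of the third stage, all nearby solutions leave the boundary transversally. Thus \eqref{eq:stage} holds with no error term.

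In both cases $T\leq s/\lambda+2\eta$. Choosing first $\lambda$ large, then $\eta$ small, and then $a_0$ large proves item 3.
\end{proof}

\subsection*{Necessity}
\begin{lemma}\label{lem:rigid}
Let $n\geq3$, $c\geq0$ and $x_0\in\Sset$. Suppose that $\Sset$ is contractible or that $g=I$. If $\rho(M)\leq1$ for all $M\in\Rset_0:=\Rset(x_0,x_0)$, then there is a matched metric with rate $c$.
\end{lemma}
\begin{proof}
\emph{Step 1: $\Rset_0$ contains a projection onto every hyperplane.}
There are transports $\tau_x$ from $x_0$ to $x$ that depend smoothly on $x\in\Sset$. If $\Sset$ is contractible, use the paths of a smooth homotopy from the constant map to the identity. If $g=I$, take $\tau_x=I$. For $y\in\partial\Sset$, put
\[
\xi_y=\tau_y^\top\nabla h(y),\qquad \mu_y=\tau_y^{-1}\nu(y).
\]
Then $\xi_y^\top\mu_y=1$, and by Lemma~\ref{lem:moves}
\[
I-\mu_y\xi_y^\top=\tau_y^{-1}\Pi(y)\tau_y\in\Rset_0 .
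\]
This is a projection onto $\xi_y^\perp$. Every $\xi\neq0$ is a positive multiple of some $\xi_y$. In the contractible case, this is Lemma~\ref{lem:top} applied to $x\mapsto\tau_x^{-\top}\xi$. If $g=I$, let $y$ minimize $\xi^\top x$ over $\Sset$.

\emph{Step 2: $\Rset_0$ is bounded.}
The linear span $\mathcal A$ of $\Rset_0$ is an algebra that contains $I$ and all $\mu_y\xi_y^\top$. Let $U\neq\{0\}$ be an $\mathcal A$-invariant subspace, and let $Y=\{y\in\partial\Sset\mid\mu_y\in U\}$. If $\xi_y\notin U^\perp$, invariance gives $y\in Y$. Hence the unit vectors $\xi_y/\|\xi_y\|$, $y\in Y$, are dense in the sphere. As $Y$ is compact, they fill it. None of them lies in $U^\perp$, because $\xi_y^\top\mu_y=1$. Thus $U=\real^n$.

So $\mathcal A$ has no nontrivial invariant subspace, and neither has its transpose. For any $y$, we get $\mathcal A\mu_y=\mathcal A^\top\xi_y=\real^n$. Therefore $\mathcal A$ contains all rank-one matrices, and $\Rset_0$ contains a basis $M_1,\dots,M_{n^2}$ of $\real^{n\times n}$. For $M\in\Rset_0$,
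\[
|\tr(MM_j)|\leq n\rho(MM_j)\leq n,\qquad j=1,\dots,n^2 .
\]
The trace pairing is nondegenerate, so $\Rset_0$ is bounded.

\emph{Step 3: a quadratic invariant norm.}
Define
\[
N_x(\delta)=\sup\{\|M\delta\|\mid M\in\Rset(x,x_0)\}.
\]
This is finite because $M\tau_x\in\Rset_0$, and it is a norm because $\tau_x^{-1}\in\Rset(x,x_0)$. By item 1 of Lemma~\ref{lem:moves},
\begin{equation}\label{eq:norm}
N_y(M\delta)\leq N_x(\delta)\qquad\text{for all }M\in\Rset(x,y).
\end{equation}
By Step 1 and Theorem~\ref{thm:BK}, $N_{x_0}=\|\cdot\|_{G_0}$ for some $G_0\in\mathbb S^n_+$. Applying \eqref{eq:norm} to a path and to its reverse shows that all transports are isometries. Hence $N_x=\|\cdot\|_{G(x)}$, where $G(x)=\tau_x^{-\top}G_0\tau_x^{-1}$ is smooth.

\emph{Step 4: $G$ is matched.}
Since transports are isometries,
\begin{equation}\label{eq:killing}
\partial_dG+\Gamma(x,d)^\top G+G\,\Gamma(x,d)=0\qquad\text{for all }x\in\Sset,\ d\in\real^n .
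\end{equation}
For $d=g_i(x)$, this is $\lie_{g_i}G=0$. For any vector field $X$, it gives
\begin{equation}\label{eq:lie}
\delta^\top\lie_XG\,\delta=2\delta^\top G\big(DX-\Gamma(x,X)\big)\delta .
\end{equation}
Differentiating \eqref{eq:norm} for $M=e^{t(A+cI)}$ at $t=0$ yields $\delta^\top G(A+cI)\delta\leq0$. By \eqref{eq:lie}, $\lie_fG\preceq-2cG$, so (M1) holds.

The projection $\Pi(y)$ is nonexpansive in the inner-product norm $N_y$, so it is $G(y)$-orthogonal. This is (M2).

Finally, for $\delta\in T_y$, differentiating \eqref{eq:norm} for $M=e^{sK}\Pi$ at $s=0$ yields $\delta^\top GK\delta\leq0$. Since $\delta^\top G\Pi=\delta^\top G$, equation \eqref{eq:lie} with $X=\nu$ turns this into (M3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemma~\ref{lem:suff} gives (iii)$\Rightarrow$(iv), and (iv) clearly implies (i) and (ii).

Assume (i) or (ii). By Lemma~\ref{lem:top}, $\Sset$ is contractible. Suppose that some $M\in\Rset(x_0,x_0)$ has $\rho(M)>\rho_0>1$. Choose $\varepsilon$ so that all matrices within $\varepsilon$ of $M$ have spectral radius above $\rho_0$, and take the corresponding $x'=y'$, $W$ and $a_0$. Choose $c'\in(0,c)$ with $e^{(c-c')W}<\rho_0$. Take $a=\infty$ in case (i), and a gain $a\geq a_0$ provided by (ii) otherwise.

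Extend the corresponding input periodically. Differentiating \eqref{eq:inc} at the fixed point $x'$ gives $\|D\varphi(x')^k\|\leq Ce^{-c'kT}$ for all $k$. Hence
\[
\rho\big(e^{cT}D\varphi(x')\big)\leq e^{(c-c')T}<\rho_0,
\]
a contradiction. So Lemma~\ref{lem:rigid} applies and gives (iii).
\end{proof}

\subsection*{Instability at finite gain}
For $y\in\partial\Sset$ and $d\in T_y$, put
\[
\beta(y,d)=\Gamma(y,d)^\top\nabla h(y)+\nabla^2h(y)\,d .
\]
If $\delta$ is transported along a path $\gamma$ in $\partial\Sset$, then $\frac{d}{dt}(\nabla h^\top\delta)=\beta(\gamma,\dot\gamma)^\top\delta$. Call $y$ \emph{regular} if the bilinear form $\beta(y,d)^\top\delta$ is nondegenerate on $T_y\times T_y$.

The vectors $d\in T_y$ are those of the form $g(y)u$ with $u\perp b(y)$, and $\beta(y,g(y)u)=\nabla(b^\top u)(y)$. Thus the regular points are exactly those at which the map $b/\|b\|$, from $\partial\Sset$ to the unit sphere, has an invertible differential.

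Suppose that there is a matched metric with positive rate. Then $\Sset$ is contractible by Lemmas \ref{lem:suff} and \ref{lem:top}. Applying Lemma~\ref{lem:top} to the fields $g^{-\top}\xi$ shows that $b/\|b\|$ is onto, so a regular point exists by Sard's theorem. Moreover, (M1) implies \eqref{eq:killing}, so transports are $G$-isometries.

\begin{lemma}\label{lem:graze}
Let $a\in(0,\infty)$, let $\gamma:[0,T]\to\partial\Sset$ be a closed piecewise smooth path, and let $\chi:[0,T]\to\{0,1\}$ be piecewise constant and zero on some interval. Let $M$ be the solution operator of
\begin{equation}\label{eq:graze}
\dot\delta=\Big[A+\Gamma(\gamma,\dot\gamma)-\chi\,\nu\big(\beta(\gamma,\dot\gamma)^\top+\nabla h^\top(A+aI)\big)\Big]\delta .
\end{equation}
If $\rho(M)>1$, then $\Sigma_a$ has an unstable response of amplitude at most $C(1+\sup\|\dot\gamma\|)$, where $C$ depends only on $f$, $g$ and $\Sset$.
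\end{lemma}
\begin{proof}
Let $r$ be the $T$-periodic solution of $\dot r=-ar+\eta(1-\chi)$, where $\eta>0$. It is positive and proportional to $\eta$. Move $\gamma(t)$ along the flow of $\nu$ for time $r(t)$, and use the multiplier $\eta\chi$ in \eqref{eq:input}. The resulting closed path lies in $\Int(\Sset)$. It is free where $\chi=0$ and active where $\chi=1$. As $\eta\to0$, the input tends uniformly to $g^{-1}(\dot\gamma-f)$, and the coefficients of \eqref{eq:free}--\eqref{eq:active} tend uniformly to those of \eqref{eq:graze}. Take $\eta$ small.
\end{proof}

\begin{lemma}\label{lem:small}
Let $n\geq2$. Suppose that $g=I$, or that there is a matched metric with positive rate. For every $a_1<\infty$ there is $W$ such that each $\Sigma_a$, $0<a\leq a_1$, has an unstable response of amplitude at most $W$.
\end{lemma}
\begin{proof}
Let $\mathcal H_y$ be the set of solution operators of
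\[
\dot\delta=\big[\Gamma(\gamma,\dot\gamma)-\chi\,\nu\,\beta(\gamma,\dot\gamma)^\top\big]\delta
\]
over all closed paths in $\partial\Sset$ based at $y$ and all piecewise constant $\chi$ with values in $\{0,1\}$. It is closed under products. If a given loop is run in a short time $T$, including a pause with $\chi=0$, the solution operator of \eqref{eq:graze} differs from the corresponding element of $\mathcal H_y$ by $O(T(1+a_1))$. By Lemma~\ref{lem:graze}, it suffices to find an element of some $\mathcal H_y$ with spectral radius above $1$. Suppose that there is none. Then there is none in the closures $\overline{\mathcal H}_y$ either.

Move from $y$ for a time $\varepsilon$, with initial velocity $d\in T_y$ and $\chi=0$, and return along the same path with $\chi=1$. This gives $I+\varepsilon\nu\beta(y,d)^\top+O(\varepsilon^2)$. Taking powers, and using both $d$ and $-d$, we get $\exp(s\nu\beta^\top)\in\overline{\mathcal H}_y$ for all real $s$. Its eigenvalue $\exp(s\beta^\top\nu)$ forces $\beta^\top\nu=0$. At a regular point the vectors $\beta(y,d)$ form a space of dimension $n-1$, which must then be $\nu(y)^\perp$. Hence
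\[
I+\nu(y)\beta^\top\in\overline{\mathcal H}_y\qquad\text{for all regular }y\text{ and all }\beta\perp\nu(y).
\]

Let $\tau$ be the transport along a path in $\partial\Sset$ between regular points $y_1$ and $y_2$. Put $\mu_1=\tau\nu(y_1)$ and $\mu_2=\nu(y_2)$. Since $\tau\mathcal H_{y_1}\tau^{-1}\subseteq\mathcal H_{y_2}$, for all $\beta_i\perp\mu_i$ we have
\[
\big|n+(\beta_1^\top\mu_2)(\beta_2^\top\mu_1)\big|=\big|\tr\big[(I+\mu_1\beta_1^\top)(I+\mu_2\beta_2^\top)\big]\big|\leq n .
\]
If $\mu_1$ and $\mu_2$ were independent, the left-hand side would be unbounded. Therefore
\begin{equation}\label{eq:parallel}
\tau\nu(y_1)\parallel\nu(y_2).
\end{equation}

\paragraph{Case 1: $g=I$.}
Fix a component $Z$ of $\partial\Sset$. Every unit vector $\xi$ is normal to $Z$ at a maximizer of $\xi^\top x$ on $Z$. By Sard's theorem, this point is regular for almost all $\xi$. By \eqref{eq:parallel}, $\nu$ is parallel to one fixed unit vector $\nu_0$ at all regular points of $Z$. So $1=\nabla h^\top\nu\leq C|\xi^\top\nu_0|$ for almost all unit $\xi$, which is impossible.

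\paragraph{Case 2: there is a matched metric.}
Take a regular point $y$; nearby points are regular too. Transports are isometries and $\nu$ is $G$-normal to $\partial\Sset$. So \eqref{eq:parallel} implies that transport along short boundary paths from $y$ maps $T_y$ to tangent planes. Differentiating gives $\beta(y,d)^\top\delta=0$ for all $d,\delta\in T_y$, contrary to regularity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dichotomy}]
If (a) holds, Proposition~\ref{prop:flat} and Lemma~\ref{lem:suff}, with $c=0$, exclude unstable responses for $a=\infty$. So (b) fails.

If (a) fails, there is no matched metric with rate $0$. Lemma~\ref{lem:rigid}, with $c=0$, then provides $M\in\Rset(x_0,x_0)$ with $\rho(M)>1$. By the definition of $\Rset$ and item 1 of Lemma~\ref{lem:moves}, there are unstable responses with a common amplitude bound for all $a\in[a_0,\infty]$. Lemma~\ref{lem:small} covers $0<a\leq a_0$.
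\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gain}]
Item 1 follows from Lemma~\ref{lem:suff}. By Lemma~\ref{lem:small}, it suffices to prove item 2 for large $a$.

Take a smooth curve $\sigma(\theta)$ in $\partial\Sset$ such that $\sigma(0)$ is regular and $\sigma'(0)\neq0$. Transport a $G$-orthonormal frame along it, obtaining matrices $E(\theta)$ with $E^\top GE=I$. Write
\[
E^\top\nabla h(\sigma)=k\omega,\qquad k(\theta)>0,\quad\|\omega(\theta)\|=1 .
\]
By (M2) and $\nabla h^\top\nu=1$, we have $E^{-1}\nu=\omega/k$. Also $(k\omega)'=E^\top\beta(\sigma,\sigma')$, and $E$ maps $\omega^\perp$ onto the tangent plane. Regularity therefore gives $\omega'(0)\neq0$.

Let $\alpha\in(0,1]$ and $\Delta=\alpha/a$. Use the loop $\gamma=\sigma(\theta(t))$, where $\theta$ runs linearly through four legs, each of duration $\Delta$:
\[
0\to\varepsilon\ \ (\chi=0),\qquad \varepsilon\to0\ \ (\chi=1),\qquad 0\to-\varepsilon\ \ (\chi=0),\qquad -\varepsilon\to0\ \ (\chi=1).
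\]
Express \eqref{eq:graze} in the frame $E$. Omitting the terms that contain $A$ changes the solution operator by $O(\Delta)$. The legs with $\chi=0$ then contribute the identity. The second leg contributes the solution operator $R(\varepsilon,\alpha)$, over $s\in[0,1]$, of
\[
\frac{d\delta}{ds}=\big[\varepsilon L-\alpha\,\omega\omega^\top\big]\big(\varepsilon(1-s)\big)\,\delta,\qquad L=\omega\Big(\omega'+\frac{k'}{k}\omega\Big)^{\!\top}.
\]
The fourth leg contributes $R(-\varepsilon,\alpha)$.

The function $R$ is smooth in both arguments, including at $\alpha=0$. From now on, evaluate $\omega$, $L$ and their derivatives at $\theta=0$, and put $Q=\omega\omega^\top$ and $\Pi_0=I-Q$. Expand $R=R_0+\varepsilon R_1+\varepsilon^2R_2+O(\varepsilon^3)$, where $R_0=\Pi_0+e^{-\alpha}Q$. The solution operator of the whole loop is
\[
M=R_0^2+\varepsilon M_1+\varepsilon^2M_2+O(\varepsilon^3+\Delta),
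\]
with
\[
M_1=(e^{-\alpha}-1)(QR_1-R_1Q),\qquad M_2=R_0R_2+R_2R_0-R_1^2 .
\]
In particular, $\tr M_1=\omega^\top M_1\omega=0$ and $M_1=O(\alpha)$. At $\alpha=0$ we have $R_1=L$ and $R_2=\frac12(L'+L^2)$, so $M_2=L'$ and $\tr(\Pi_0M_2)=\|\omega'\|^2$.

For fixed $\alpha>0$, the matrix $R_0^2$ is symmetric and has the simple eigenvalue $e^{-2\alpha}$, with eigenvector $\omega$. By second-order perturbation theory, the nearby eigenvalue of $M$ is
\[
e^{-2\alpha}+\varepsilon^2\Big(\omega^\top M_2\omega-\frac{\omega^\top M_1\Pi_0M_1\omega}{1-e^{-2\alpha}}\Big)+O(\varepsilon^3+\Delta).
\]
Subtracting it from $\tr M$, the other $n-1$ eigenvalues have sum
\begin{equation}\label{eq:sum}
n-1+\vartheta(\alpha)\varepsilon^2+O(\varepsilon^3+\Delta),\qquad
\vartheta(\alpha)=\tr(\Pi_0M_2)+\frac{\omega^\top M_1\Pi_0M_1\omega}{1-e^{-2\alpha}} .
\end{equation}
Since $M_1=O(\alpha)$, we have $\vartheta(\alpha)\to\|\omega'\|^2>0$ as $\alpha\to0$. Fix $\alpha$ with $\vartheta(\alpha)>0$. This also fixes the constant in the error term of \eqref{eq:sum}.

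Set $\varepsilon^2=\Lambda\Delta$, with $\Lambda$ so large that the $O(\Delta)$ error is at most $\frac12\vartheta(\alpha)\varepsilon^2$. For all large $a$, $\varepsilon$ is small and the sum in \eqref{eq:sum} exceeds $n-1$. Hence $\rho(M)>1$. The speed of the loop is
\[
O(\varepsilon/\Delta)=O\big(\sqrt{\Lambda a/\alpha}\big)=O(\sqrt a),
\]
and Lemma~\ref{lem:graze} completes the proof.
\end{proof}

\subsection*{Underactuation}
\begin{proof}[Proof of Theorem \ref{thm:under}]
Suppose that such $C$ and $c$ exist. By Lemma~\ref{lem:top}, $\Sset$ is contractible and $\partial\Sset$ is connected.

Let $y\in\partial\Sset$ with $b(y)\neq0$, and choose a constant input with $\nabla h(y)^\top v<0$. Start at the interior point that reaches $y$ after a short time $t$. Formula \eqref{eq:salt}, which does not use Assumption~\ref{as:full}, shows that the derivative of the time-$2t$ flow map at this point tends to $\Pi(y)$ as $t\to0$. Hence $\|\Pi(y)\|\leq C$, and $\nu$ is bounded on $\{y\in\partial\Sset\mid b(y)\neq0\}$.

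Now $\nu=gu$ for a vector $u$ with $b^\top u=1$, and $g$ is injective on the compact set $\Sset$. So $u$ is bounded, and $\|b\|$ is bounded away from zero on that same set. Since $\partial\Sset$ is connected, $b$ vanishes either everywhere or nowhere on $\partial\Sset$.

Lemma~\ref{lem:top}, applied to $\xi=g_1$, gives a boundary point with $b\neq0$. On the other hand, $\ker g^\top$ is a vector bundle of rank $n-m\geq1$ over the contractible set $\Sset$, so it has a nowhere-zero section. Lemma~\ref{lem:top}, applied to that section, gives a boundary point with $b=g^\top\nabla h=0$. This is a contradiction.
\end{proof}

\end{document}
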